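\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\alldiff}{\texttt{alldifferent}}
\newcommand{\first}{\mathit{first}}
\newcommand{\ein}{\mathit{in}}
\newcommand{\eout}{\mathit{out}}

\title{Bound consistency in almost linear time for the \alldiff{} and a linear inequality with two distinct coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conjunction of an \alldiff{} constraint and a linear inequality over $n$ variables with interval domains. If all coefficients are equal, bound consistency can be established in $O(n\log n)$ time. A second coefficient appears as soon as the sum covers only a part of the \alldiff{} constraint, or is a difference of two sums, and the published exact methods then take at least quadratic time. We give a deterministic algorithm that establishes bound consistency in $n^{1+o(1)}$ time whenever the coefficients take at most two values and the input integers are polynomially bounded. The two values may have any signs, and the right-hand side need not be close to the minimum of the sum. After one minimum-cost flow and one shortest path computation, the algorithm takes $O(n\log^4 n)$ time. It extends to several disjoint \alldiff{} constraints, each with its own pair of coefficients.
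\end{abstract}

\section{Introduction}

Many constraint models require some variables to be pairwise distinct and also bound a linear expression in them. A solver that filters the two constraints separately misses the consequences of their interaction, so it is natural to filter the conjunction
\begin{equation}\label{eq:conj}
\alldiff(x_1,\dots,x_n)\ \wedge\ a_1x_1+\dots+a_nx_n\le c .
\end{equation}
Beldiceanu et al.~\cite{bel} establish bound consistency on \eqref{eq:conj} in $O(n\log n)$ time when all $a_i$ are $1$. Bankovi\'c~\cite{ban} allows arbitrary coefficients within the same time, at the price of giving up bound consistency. R\'egin's algorithm~\cite{reg} is exact for arbitrary coefficients, but it performs a shortest path computation for each variable. The choice between speed and exactness arises already for the coefficients $0$ and $1$.

\begin{exa}
Let $x_1,x_2\in[1,3]$, $x_3,x_4\in[4,6]$, $x_5\in[1,2]$ and $x_6\in[4,5]$, and impose
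\[
\alldiff(x_1,\dots,x_6),\qquad x_1+x_2+x_3+x_4\le 13 .
\]
Every value has a support in the \alldiff{} constraint. Every value of $x_1,\dots,x_4$ also has a support in the conjunction of the inequality with $\alldiff(x_1,\dots,x_4)$. Hence neither an \alldiff{} propagator nor the algorithms of \cite{bel,ban} prune anything. Yet $x_5$ forces $x_1+x_2\ge4$ and $x_6$ forces $x_3+x_4\ge10$, so there is no solution.
\end{exa}

Sums over a part of an \alldiff{} constraint are common: each row of a magic square is one. So are comparisons of two sums, which have the coefficients $1$ and $-1$. In this paper we show that for any two coefficients exactness is compatible with almost linear time. For interval domains and polynomially bounded integers, bound consistency on \eqref{eq:conj} can be established deterministically in $n^{1+o(1)}$ time (Theorem~\ref{thm:main}). In fact, after preprocessing we find in $O(\log^3n)$ time the exact minimum of the sum when any one variable is confined to any interval.

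The idea is to draw the possible changes of an optimal assignment in the plane, using one half-plane for each coefficient. Optimality then says that all cycles of the drawing run clockwise. We prove that in such a graph every shortest path is spliced from a path to a \emph{pivot} and a path from it, and that only $O(\log n)$ pivots need to be tried. The drawing can have quadratic size, and the algorithm never constructs it.

\section{Background}\label{sec:background}

The domain $D_i$ of $x_i$ is an interval of integers, and all input integers have absolute value $n^{O(1)}$. We write $e\equiv a_1x_1+\dots+a_nx_n$. An \emph{assignment} gives the variables pairwise distinct values from their domains, and it is a \emph{solution} if $e\le c$. The conjunction \eqref{eq:conj} is \emph{bound consistent} if both ends of every domain occur in solutions. To establish bound consistency is to report that there is no solution, or else to shrink each $D_i$ to the smallest interval containing the values of $x_i$ in all solutions.

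We use the following result of van den Brand et al.~\cite{flow}. In a digraph with $m$ arcs and polynomially bounded integer data, a minimum-cost flow can be found deterministically in $m^{1+o(1)}$ time. The same holds for single-source distances when negative arcs, but no negative cycles, are present.

\smallskip\noindent\emph{Range graphs.} Consider a digraph on $m$ integers of two types. Each vertex $y$ has arcs to all vertices, or to all vertices of one type, in some interval. The arc $y\to z$ costs $f(z)-f(y)$, where the function $f$ depends only on the type of $y$. Such a digraph has a standard representation with $O(m)$ vertices and $O(m\log m)$ arcs. For each type, take a balanced binary tree over the possible heads, with arcs of cost $0$ directed to the leaves. Join the leaf of $z$ to $z$ at cost $f(z)$, and join $y$ to the $O(\log m)$ tree vertices covering its interval at cost $-f(y)$.

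A \emph{potential} is a function $\pi$ with $\pi(z)\le\pi(y)+\mathrm{cost}(y\to z)$ on all arcs. It extends to each tree vertex as the maximum of $\pi(z)-f(z)$ over the leaves below it. Given a potential, Dijkstra's algorithm takes $O(m\log m)$ time. In the same time we can find which vertices lie on a common closed walk of cost $0$, by computing the strong components formed by the arcs on which the inequality is tight.

\smallskip\noindent\emph{Plane graphs.} We count winding numbers clockwise. At a point of the horizontal axis, the winding number of a closed curve is the net number of times the curve passes above that point from left to right. A \emph{clockwise graph} is a strongly connected plane digraph in which every simple directed cycle runs clockwise. All closed walks of such a graph have nonnegative winding numbers. By $P[p,q]$ we denote the part of a path $P$ from $p$ to $q$.

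\section{Two coefficients and \alldiff}

Assume that $a_i\in\{\alpha,\beta\}$ for all $i$, where $\alpha>\beta$. We first recall how exact filtering reduces to shortest paths. We then describe the plane model and the improved algorithm, and finally prove that the algorithm is correct.

\subsection{Standard filtering algorithm}\label{sec:standard}

The first step is to find an assignment $\sigma$ that minimizes $e$. Only $2n$ values need to be considered. Put a token at $\min D_i$ if $a_i\ge0$, and at $\max D_i$ otherwise. Among the optimal assignments, take one that minimizes the sum of the variables with coefficient $0$. In it, all values between a variable and its token are used. So every maximal block $[p,q]$ of used values holds at least as many tokens as values, and for $v\in[p,q]$ the same is true of $[p,v]$ or of $[v,q]$. Therefore $v$ is filled when the tokens are placed one by one at the nearest vacant value to the right, or when they are so placed to the left. On these $2n$ values, the trees of Section~\ref{sec:background} give a flow network with $O(n\log n)$ arcs. Thus in $n^{1+o(1)}$ time we find $\sigma$, or learn that there is no assignment.

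Call the values used by $\sigma$ \emph{slots}, and the other values \emph{free}. For a slot $y$, let $a_y$ and $D_y$ be the coefficient and the domain of the variable placed there. The slot is \emph{heavy} if $a_y=\alpha$ and \emph{light} otherwise. The residual graph consists of the slots and one more vertex $o$, and has three kinds of arcs:
\begin{itemize}
\item a \emph{move} $y\to z$ of cost $a_y(z-y)$ for each other slot $z\in D_y$;
\item an arc $y\to o$ whose cost is the minimum of $a_y(v-y)$ over the free $v\in D_y$, if there are any;
\item an arc $o\to y$ of cost $0$ for each slot $y$.
\end{itemize}
A simple cycle describes a change of $\sigma$, so no cycle is negative. Let $d$ denote the distance in this graph. The least increase of $e$ needed to give the variable at $y$ the value $v\in D_y$ is
\begin{equation}\label{eq:regin}
a_y(v-y)+d(v,y)\ \text{ if $v$ is a slot},\qquad a_y(v-y)+d(o,y)\ \text{ if $v$ is free}.
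\end{equation}
This is the observation behind R\'egin's algorithm~\cite{reg}. Any assignment differs from $\sigma$ by disjoint cycles of moves and by chains that end in free values. A chain can be closed through $o$, and the cycles and chains not containing $y$ have nonnegative cost. Conversely, a simple shortest path yields an assignment.

We want the minimum of \eqref{eq:regin} over all $v$ in a given interval. We compute $d(o,\cdot)$, which is a potential, and then $d(\cdot,o)$. Among the free values only the first and the last in the interval matter, and binary search finds them. Paths through $o$ are handled by a range minimum query on the numbers $a_yv+d(v,o)$. Both take $O(\log n)$ time. What remains is
\[
\mu(y,Q)=\min_{z\in Q}\bigl(a_y(z-y)+d'(z,y)\bigr),
\]
where $Q\subseteq D_y$ is an interval of slots and $d'$ is the distance using moves only. The standard algorithm spends a shortest path computation on each $y$. Our aim is to evaluate $\mu$ in polylogarithmic time.

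\subsection{A plane model of the moves}

Only the slots in the strong component of $y$ in the graph of moves matter for $\mu(y,Q)$. So we fix a component with at least two slots and ignore all other slots.

A real interval whose ends are slots is \emph{heavy-closed} if no move from a heavy slot leaves it. \emph{Light-closed} intervals are defined likewise. Let $R^+(Q)$ and $R^-(Q)$ be the smallest heavy-closed and light-closed intervals containing $Q$. Their slots are exactly those reachable from $Q$ by moves of heavy slots and of light slots, respectively. Put $R(y)=R^+(y)$ for heavy $y$ and $R(y)=R^-(y)$ for light $y$, and call $y$ a \emph{generator} of $R(y)$. Note that $R(y)\ne\{y\}$.

Place each slot $y$ at the point $(y,0)$. Each heavy-closed interval $[l,r]$ with $l<r$ is an \emph{upper node}, placed at $(\frac{l+r}2,\frac{r-l}2)$. Order the upper nodes and the slots by inclusion, and draw the covering pairs as straight segments. A heavy slot $y$ is covered only by $R(y)$, and we direct this segment from $y$ to $R(y)$. All other segments are directed from the larger interval to the smaller. The light-closed intervals give the \emph{lower nodes}, drawn in the same way below the axis, with the two types exchanged. An arc costs its horizontal displacement, multiplied by $\alpha$ above the axis and by $\beta$ below it.

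A path crosses the axis whenever it passes through a slot. We say that $p$ \emph{sees} $q$ if some path from $p$ to $q$ has no slot as an inner vertex. The cost $\gamma(p,q)$ of such a path depends only on its ends. An upper node $J$ sees the upper nodes and the light slots contained in $J$, and a heavy slot $y$ sees those contained in $R(y)$. So walks in the drawing correspond, with the same cost, to sequences of moves grouped into runs of one type.

All nodes $R(y)$ lie in one strong component of the drawing, which we call $G$. For heavy $y$, the correspondence gives
\begin{equation}\label{eq:mu}
\mu(y,Q)=\gamma(s,t)+d_G(t,s),\qquad\text{where } s=R(y),\ t=R^+(Q).
\end{equation}
For light $y$ we use $R^-(Q)$. From now on, slots and nodes are those of $G$.

\begin{lem}\label{lem:plane}
$G$ is a clockwise graph.
\end{lem}
\begin{proof}
Points of the upper half-plane represent real intervals. Suppose an inner point $I$ of the segment joining $J\supset J'$ lies on the segment joining $K\supset K'$. Then $J\cap K$ is heavy-closed and contains $I\supsetneq J'$, so $J\subseteq K$. Since $K'\subseteq I\subsetneq J\subseteq K$, we get $J=K$. The segments are then collinear, so $J'$ and $K'$ are comparable and hence equal. The lower half-plane is the same, so the drawing is plane.

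The horizontal displacements of a closed curve sum to zero. Its cost is therefore $\alpha-\beta$ times its displacement above the axis, that is,
\begin{equation}\label{eq:area}
(\alpha-\beta)\int\omega(\xi)\,d\xi ,
\end{equation}
where $\omega$ is its winding number along the axis. Each half of the drawing is acyclic, so a simple cycle crosses the axis and encloses a part of it. A counterclockwise cycle would thus have negative cost.
\end{proof}

For an upper node $J$, let $\xi_J$ be a point of the axis just left of the interval $J$, and let $\first(J)$ be the leftmost slot in $J$. For lower nodes, here and below, exchange left and right. A walk \emph{enters} $J$ if it has an arc above the axis from a vertex not contained in $J$ to one contained in $J$.

\begin{lem}\label{lem:triangle}
A closed walk with winding number $0$ at $\xi_J$ does not enter $J$. If it also avoids the generators of $J$, then it avoids the node $J$ and has winding number $0$ there.
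\end{lem}
\begin{proof}
Consider the triangle with apex $J$ and base the interval $J$, slightly enlarged so that $\xi_J$ is its left corner. Arcs cross its slanted sides only inwards, and those that do are the arcs entering $J$. The number of crossings equals the winding number at the left corner minus that at the right corner, so it is $0$. The walk can therefore reach the node $J$ only from a generator. If it does not, the left side of the triangle connects $J$ to $\xi_J$ without meeting the walk.
\end{proof}

The next two lemmas hold in every clockwise graph. For walks $P,P'$ with the same ends, write $P\preceq P'$ if the closed curve $P'-P$ has nonnegative winding number on every face. Informally, $P$ runs to the right of $P'$. The first lemma is a known consequence of the lattice structure of planar flows~\cite{knk,bk,mp}.

\begin{lem}\label{lem:least}
Among the walks from $t$ to $s$ there is a unique least one, $P(t,s)$. It is a simple path, and its subpaths are least.
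\end{lem}
\begin{proof}
Regard two walks $P_1,P_2$ as flows, and let $\omega$ be the winding number of $P_2-P_1$. Add to $P_1$ the signed circulation with winding number $\min(\omega,0)$. The result is at least $\min(P_1,P_2)\ge0$ on each arc, so it is a simple path plus cycles. Deleting a cycle lowers the winding numbers. Hence any two walks have a common lower bound that is a simple path. There are finitely many simple paths, and each is determined by its flow. A subpath that is not least could be replaced.
\end{proof}

By \eqref{eq:area}, least paths of $G$ are shortest. A \emph{disk} is a strongly connected subgraph that contains all vertices and arcs lying in its bounded faces. A single vertex without arcs is a \emph{trivial} disk. Any strongly connected subgraph becomes a disk when its bounded faces are filled in.

\begin{lem}\label{lem:disk}
Let $Z$ be a disk.
\begin{enumerate}
\item[(a)] If $p,q\in Z$, then $P(p,q)\subseteq Z$.
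\item[(b)] For any $t$, the paths $P(t,p)$ with $p\in Z$ coincide up to their first vertex in $Z$. For any $s$, the paths $P(p,s)$ with $p\in Z$ coincide from their last vertex in $Z$ on.
\item[(c)] For $b\in Z$, the maximal disks in $Z$ not containing $b$ partition the other vertices of $Z$. Two of these vertices are in the same part if and only if they lie on a closed walk, in $Z$ or not, that avoids $b$ and has winding number $0$ at $b$.
\end{enumerate}
\end{lem}
\begin{proof}
Take paths $A$ from $p$ to $q$ and $B$ from $q$ to $p$ in $Z$. The closed curves $P(t,p)+A-P(t,q)$ and $P(t,q)+B-P(t,p)$ have nonnegative winding numbers. Their sum $A+B$ has winding number $0$ outside $Z$, so each of them does. Hence $P(t,p)$ and $P(t,q)$ use the same arcs outside $Z$. The case $t=p$ gives (a), and the first half of (b) follows. The second half is symmetric.

For (c), let $C$ be a closed walk that avoids $b$ and has winding number $0$ there. If $C'$ is a directed cycle made of arcs of $C$, then $C-C'$ is a sum of directed cycles, so $C'$ also has winding number $0$ at $b$. The directed cycles of a strongly connected graph span its cycle space. Thus $b$ lies in the outer face of $C$, and filling in $C$ gives a disk without $b$. By (a), the least paths between two vertices of $C\cap Z$ lie in this disk and in $Z$. Conversely, all closed walks in a disk without $b$ are of this kind. Finally, two such walks with a common vertex combine into another.
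\end{proof}

We call the parts in (c) the \emph{pieces} of $Z$ for the \emph{pivot} $b$.

\subsection{Improved filtering algorithm}

The algorithm represents a disk by its slots. It represents a path by its \emph{itinerary}, the ordered list of its two ends and of the slots on it. A \emph{target} is a slot or a node of the form $R(y)$. Lemma~\ref{lem:itinerary} will show that all shortest paths from a given vertex to a given target have the same itinerary. So the itineraries of least paths in a disk can be found by Dijkstra's algorithm, applied to the range graph in which the slots of the disk are joined by the relation ``sees''.

\subsubsection{Simple case}

We begin with a single \alldiff{} constraint. The preprocessing builds a hierarchy of disks with root $G$. Each nontrivial disk of the hierarchy receives a pivot, and its children are its nontrivial pieces.

\medskip\noindent\textbf{Algorithm 1.} $\mathtt{buildHierarchy}(Z)$
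\begin{enumerate}
\item Choose any slot $r$ of $Z$. Compute the tree formed by the itineraries from the slots of $Z$ to $r$, and find a centroid $z$ of this tree.
\item Weigh each child of $z$ by the size of its subtree. Keep the children on the side of $z$, left or right, that has the larger total weight. Their intervals $R(y)$ all contain $z$, so they are nested. Let $J$ be their weighted median.
\item Start with $Z$ as the only current disk. For $b=z$, $\first(J)$, $J$ in this order, if a nontrivial current disk contains $b$, make $b$ its pivot and replace it by its pieces. (If $z$ has no children, use only $b=z$.)
\item Apply the procedure to each nontrivial current disk.
\end{enumerate}

The \emph{chain} of a slot is the sequence of disks of the hierarchy that contain it. The only \emph{anchor} of a slot is the slot itself. The anchors of a node $J$ are $\first(J)$ and, if $J$ has generators, one generator with a longest chain.

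The next procedure tries to assemble $P(t,s)$ in a disk $Z$ with pivot $b$. For a path $A$ between slots, and a slot $v$ not on it, let $h_A(v)$ and $g_A(v)$ be the net numbers of times that $A$ passes from left to right above $v$ and below $v$, respectively. They depend only on the itinerary.

\medskip\noindent\textbf{Algorithm 2.} $\mathtt{splice}(Z,t,s)$
\begin{enumerate}
\item Find shortest walks $U$ from $t$ to $b$ and $V$ from $b$ to $s$, among the walks whose inner slots lie in $Z$. Let $y_1,\dots,y_k$ and $z_1,\dots,z_l$ be their slots in $Z$. Put $U_i=U[y_1,y_i]$ and $W=V[z_1,z_l]$.
\item Call an index $i$ \emph{late} if $y_i\in W$, or $z_1\in U_i$, or $z_l\in U_i$, or
\[
\chi_i:=h_W(y_i)-h_W(y_1)+g_{U_i}(z_l)-g_{U_i}(z_1)\ne0 .
\]
Run a binary search for the last index $i$ that is not late.
\item If $y$ is in the itinerary of $U$, $z$ is in that of $V$, and $y$ sees $z$, we get a walk from $t$ to $s$ that follows $U$ up to $y$ and $V$ from $z$. Return the least cost of such a walk subject to $y=t$, or $z=s$, or $z=z_1$, or $y=y_i$.
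\end{enumerate}

Undefined options are skipped. In general the late indices need not form a suffix, and then the binary search returns an arbitrary index. This is harmless, because the value returned is always $\infty$ or the cost of a walk from $t$ to $s$.

\medskip\noindent\textbf{Algorithm 3.} $\mathtt{distance}(t,s)$, for a target $s\ne t$
\begin{enumerate}
\item For each anchor of $s$, set $t'=t$ and descend the chain of the anchor. At each disk $Z$, record the cost of the walk followed from $t$ to $t'$ plus $\mathtt{splice}(Z,t',s)$. Let $X$ be the next disk of the chain. If $t'\notin X$, advance $t'$ to the last vertex in the itinerary of $U$ before $U$ first meets $X$.
\item For each anchor of $t$, do the same with the ends exchanged: keep $t$ fixed, and move the other end back along $V$ to the first vertex of its itinerary after $V$ leaves $X$.
\item Return the least value recorded.
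\end{enumerate}

If $U$ does not meet $X$, the descent may stop, or continue from any vertex in the itinerary of $U$. The same applies to $V$.

With \eqref{eq:regin} and \eqref{eq:mu}, Algorithm~3 gives the minimum of $e$ over the assignments in which $x_j$ lies in a given interval. If $e>c$ for $\sigma$, we report inconsistency. Otherwise, we find the new ends of each $D_j$ by binary search over its prefixes and its suffixes.

\smallskip\noindent\emph{Complexity.} The hierarchy has depth $O(\log n)$ by Lemma~\ref{lem:depth}. Section~\ref{sec:impl} shows that it can be built in $O(n\log^2n)$ time, and that Algorithm~3 spends $O(\log^2n)$ time per disk. So a distance takes $O(\log^3n)$ time, and all the new bounds take $O(n\log^4n)$ time.

\subsubsection{General case}\label{sec:general}

Suppose that the variables are partitioned into groups, possibly singletons, with one \alldiff{} constraint on each group. Suppose also that the coefficients within each group take at most two values, and write $e\equiv e^1+\dots+e^k$ accordingly. The groups interact only through the inequality. Hence an assignment of the $j$th group extends to a solution exactly when
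\[
e^j\le c-\sum_{i\ne j}\min e^i ,
\]
where the minima are taken over assignments. We compute all the minima first, and then apply the simple case to each group. A constraint $e\ge c$ is handled by changing signs.

\subsubsection{Algorithm correctness}

We first justify the use of itineraries.

\begin{lem}\label{lem:itinerary}
If $q$ is a target, every shortest walk from $p$ to $q$ in $G$ has the itinerary of $P(p,q)$.
\end{lem}
\begin{proof}
Cycles have positive cost, so a shortest walk $P'$ is simple. By \eqref{eq:area} and Lemma~\ref{lem:least}, the curve $P'-P(p,q)$ has winding number $0$ along the axis. So the two paths cross the axis at the same slots.

Suppose their itineraries differ, say in the steps taken above the axis. Consider the heads of such steps whose tails differ in the two paths. If $q=R(v)$ is one of them, represent it by the point $v$. Then each tail sees exactly the heads in some interval. Let $z$ be the leftmost of these heads. One path has steps $y\to z$ and $y'\to z'$, and the other has steps $y'\to z$ and $y\to z''$. By symmetry, assume $z<z'\le z''$. Then $y$ sees $z'$. In the first path, replace the two steps by $y\to z'$ and $y'\to z$. The total cost is unchanged, but the result is a walk from $p$ to $q$ together with a closed walk of positive cost. This is a contradiction.
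\end{proof}

\begin{lem}\label{lem:depth}
The hierarchy has depth $O(\log n)$. For every vertex, all disks of the hierarchy that contain it lie on the chain of one of its anchors.
\end{lem}
\begin{proof}
The part of the axis between $\xi_J$ and $\first(J)$ lies in one face of $G$. By Lemma~\ref{lem:triangle}, it follows that
\begin{equation}\label{eq:first}
\text{a disk that encloses $\xi_J$, or has an arc entering $J$, contains $\first(J)$.}
\end{equation}

Let $Z$ have $m$ slots, and let $X$ be a disk passed to step~4 of Algorithm~1. We show that $X$ has at most $3m/4$ slots. If $r\in X$, its slots are connected in the tree by Lemma~\ref{lem:disk}(a). If $r\notin X$, all itineraries from $X$ to $r$ have the same first slot $q$ outside $X$, by Lemma~\ref{lem:disk}(b), and the slots of $X$ together with $q$ are connected in the tree. Since $z\notin X$, the disk $X$ has at most $m/2$ slots unless $q=z$.

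So let $q=z$. The slots of $X$ then lie in the subtrees of those children of $z$ that belong to $X$. None of these children generates $J$, because the only arc leaving a generator leads to $J\notin X$. Suppose that two of them satisfy $R(y)\supsetneq J\supsetneq R(y')$. Their paths to $r$ leave $X$ at the same node, which is contained in $R(y')$. As $y\notin J$, the path from $y$ to this node enters $J$ within $X$. This contradicts \eqref{eq:first}. Hence $X$ misses all the kept children with $R(y)\supseteq J$, or all those with $R(y)\subseteq J$. Either way it misses a quarter of the total weight of the children. So three levels of the hierarchy reduce the number of slots by a factor $3/4$.

For the second claim, take the smallest disk of the hierarchy containing a node $J$. It has an arc into $J$. If this arc comes from a larger node, the disk contains $\first(J)$ by \eqref{eq:first}. Otherwise the disk contains a generator of $J$. Every disk on the chain of a generator contains $J$, so a longest such chain includes this disk.
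\end{proof}

The next theorem is the core of the proof. It gives a condition under which a least path is spliced from the paths to and from a pivot, and it makes the binary search in Algorithm~2 valid.

\begin{thm}\label{thm:cross}
Let $H$ be a clockwise graph with vertices $b,t,s$. Let $U=P(t,b)$ and $V=P(b,s)$, and let $w$ be the first vertex of $U$ on $V$. Suppose that no piece of $H$ for the pivot $b$ that contains $t$ or $s$ meets both $U$ and $V$. Then:
\begin{enumerate}
\item[(i)] $P(t,s)$ is $U[t,w]$ followed by $V[w,s]$;
\item[(ii)] if $w\ne b$, then $U$ arrives at $w$ from the left of $V$, and $U$ never departs from $V$ to the left.
\end{enumerate}
\end{thm}
\begin{proof}
Put $P=P(t,s)$. If $b\in P$, then $P$ is $U$ followed by $V$, and $w=b$. So assume $b\notin P$.

\smallskip\noindent\emph{The contracted graph.} Contract each piece to a point and delete its arcs. This gives a strongly connected plane digraph $H'$. Its walks lift to walks of $H$ with the same winding numbers on the faces of $H'$.

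A \emph{corner} is a pair of consecutive arcs around a vertex. It is \emph{mixed} if one arc enters the vertex and the other leaves it. A mixed corner is a \emph{right corner} if it lies on the right of the walk formed by its two arcs. At each vertex, exactly half of the mixed corners are right corners. A face is \emph{cyclic} if all its corners are mixed. Any other face has at least two unmixed corners.

The boundary of a bounded cyclic face is a closed walk that winds around this face only, so it has the face on its right. It passes through $b$, since otherwise its lift would lie in a piece. Thus, if there are $k$ such faces, $b$ has at least $2k$ mixed corners. Every other vertex has at least two. If $H'$ has $n'$ vertices, $m'$ arcs and $f'$ faces, counting corners gives
\[
2m'\ \ge\ 2(n'-1)+2k+2(f'-1-k)\ =\ 2m'
\]
by Euler's formula. So all the estimates are tight, which has three consequences.
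\begin{enumerate}
\item[(E1)] Each piece $X$ has exactly one right corner. Call its arcs $\ein(X)$ and $\eout(X)$. Clockwise around $X$ we meet $\ein(X)$, the other entering arcs, the other leaving arcs, and $\eout(X)$.
\item[(E2)] Each right corner at $b$ belongs to a cyclic face.
\item[(E3)] Each non-cyclic face is bounded, and its boundary consists of two directed walks with common ends. We call the one that has the face on its right the \emph{left side}.
\end{enumerate}

\smallskip\noindent\emph{Least paths in $H'$.} A least path never traverses the whole left side of a face, because taking the other side would lower the winding number on that face.

Suppose that a least path leaves a piece $X$ by an arc $\varepsilon\ne\eout(X)$. By (E1), the corner on the right of $\varepsilon$ is unmixed, so $\varepsilon$ begins the left side of a face. This side cannot end with $\varepsilon$, so $\varepsilon$ forms a right corner with the next arc of the side. By (E2) this corner is at a piece $X'$, and its arcs are $\ein(X')$ and $\eout(X')$. If the path continues with $\eout(X')$, the argument repeats with the same face. If it continues with another arc, the argument repeats with a new face. Hence $\varepsilon$ and all later arcs of $H'$ on the path have the form $\ein(\cdot)$, and the path does not go on to reach $b$.

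In particular, all arcs of $H'$ on $U$ have the form $\eout(\cdot)$. Reversing the arcs and reflecting the plane shows that all those on $V$ have the form $\ein(\cdot)$.

\smallskip\noindent\emph{Proof of (i).} If all arcs of $H'$ on $P$ had the form $\eout(\cdot)$, then $U$ would meet the piece of $s$, contrary to the assumption. Let $\varepsilon$ be the first arc of another form, and let $X$ be the piece it leaves. In $H'$, the path $P$ agrees with $U$ up to $X$, and with $V$ from $X$ on. So $X$ meets both $U$ and $V$, and contains neither $t$ nor $s$. Let $\delta$ be the arc by which $P$ and $U$ enter $X$.

We claim that $U$, $V$ and $P$ have a common vertex. This is clear if $\delta=\ein(X)$. Otherwise, take a small neighbourhood of $X$ and its bounded faces, which is a topological disk. The distinct arcs $\ein(X),\delta,\varepsilon,\eout(X)$ cross its boundary in this clockwise order. The path $U$ runs from $\delta$ to $\eout(X)$, and $V$ runs from $\ein(X)$ to $\varepsilon$. So they share a vertex $u\in X$.

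By the uniqueness of least paths, $U$ does not return to $P$ after separating from it. As $\eout(X)$ is on the right of $P$, the rest of $U$ in $X$ is strictly on the right of $P$. The same holds for the part of $V$ in $X$ before it joins $P$. If $u\notin P$, then following $U$ to $u$ and $V$ from $u$ gives a detour on the right of $P$. This contradicts the fact that $P$ is least, and proves the claim.

Now $w$ is not after this common vertex on $U$, so $w\in P$. Statement (i) follows from Lemma~\ref{lem:least}.

\smallskip\noindent\emph{Proof of (ii).} Let $X$ be any piece that meets both $U$ and $V$. Both paths pass through it, and $V$ divides its neighbourhood into a left and a right part. By (E1), $U$ enters $X$ along $V$ or in the left part, and leaves $X$ along $V$ or in the right part. It does not enter the piece of $w$ along $V$, by the choice of $w$. So it arrives at $w$ from the left.

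If $U$ departed from $V$ to the left in $X$, it would have to return to $V$ within $X$. A return at a later vertex of $V$ contradicts the uniqueness of least paths. A return at an earlier vertex closes a counterclockwise cycle.
\end{proof}

We can now show that a suitable pivot always occurs on one of the chains that the algorithm examines.

\begin{thm}\label{thm:distance}
Algorithm~3 returns $d_G(t,s)$.
\end{thm}
\begin{proof}
Every finite recorded value is the cost of a walk from $t$ to $s$. So it is enough to show that the cost of $P=P(t,s)$ is recorded. For a disk $Z$ with pivot $b$, write $U_Z=P(t,b)$ and $V_Z=P(b,s)$. Call $Z$ \emph{good} if $s\in U_Z$, or $t\in V_Z$, or (i) and (ii) of Theorem~\ref{thm:cross} hold for these two paths.

\smallskip\noindent\emph{A good disk exists.} Take the smallest disk of the hierarchy that contains both $t$ and $s$. If it is not good, the assumption of Theorem~\ref{thm:cross} fails in it. The two ways of failing are symmetric, and correspond to steps 1 and~2 of Algorithm~3. So assume that the path from $t$ to the pivot meets the piece of $s$.

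Descend through the disks containing $s$ for as long as $U_Z$ meets the piece of $s$ and that piece is nontrivial. Let $Z$ be the disk where this stops. If $s\in U_Z$, then $Z$ is good. Otherwise $U_Z$ misses the piece of $s$. In that case we have descended at least once, so $t\notin Z$.

By Lemma~\ref{lem:disk}(b), $P$ and $U_Z$ agree up to their first vertex $u$ in $Z$. Put a new vertex $t_0$ on their last arc before $u$, and draw a new arc from $u$ to $t_0$ that runs clockwise around $Z$. Then $Z$ together with the cycle $u\to t_0\to u$ is a clockwise graph. This cycle contains or encloses the pivot, so the pieces of the new graph are those of $Z$ and $\{t_0\}$. Since $V_Z\subseteq Z$, Theorem~\ref{thm:cross} applies to $t_0$ and $s$. Hence $Z$ is good.

\smallskip\noindent\emph{The algorithm reaches it.} By Lemma~\ref{lem:depth}, the good disk $Z$ lies on the chain of an anchor of $s$. For every disk $Z'$ above $Z$, the path $U_{Z'}$ meets the next disk $X$ of the chain. By Lemma~\ref{lem:disk}(b), the paths $U_{Z'}$, $U_X$ and $P$ agree until they reach $X$. By induction, when $Z$ is reached, $t'$ lies on both $P$ and $U_Z$, the walk followed so far has the cost of $P[t,t']$, and all slots of $U_Z$ after $t'$ lie in $Z$. By Lemma~\ref{lem:itinerary}, Algorithm~2 then finds the itineraries of $U=U_Z[t',b]$ and $V=V_Z$.

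\smallskip\noindent\emph{Algorithm~2 finds the rest of $P$.} If $s\in U$, the option $z=s$ finds it. If $t'\in V$, the option $y=t'$ does. Otherwise (i) and (ii) hold, and $P$ switches from $U$ to $V$ at their first common vertex $w$. There are three boundary cases:
\begin{itemize}
\item if $k=0$, or $w$ is not after $y_1$ on $U$, the option $y=t'$ applies;
\item if $l=0$, or $w$ is not before $z_l$ on $V$, the option $z=s$ applies;
\item if $w$ is not after $z_1$ on $V$, the option $z=z_1$ applies.
\end{itemize}

In the remaining case, $w$ is after $y_1$ and is an inner vertex of $W$. We claim that $i$ is late exactly when $w\in U_i$. Each of the conditions $y_i\in W$, $z_1\in U_i$ and $z_l\in U_i$ implies $w\in U_i$, so assume that none holds. Close $U_i$ by vertical rays going up from its ends, and close $W$ by vertical rays going down. Two closed curves have algebraic intersection number $0$, and the four rays contribute the four terms of $\chi_i$. So, up to sign, $\chi_i$ is the algebraic intersection number of $U_i$ and $W$. If $w\notin U_i$, these paths are disjoint and $\chi_i=0$. If $w\in U_i$, then by (ii) $U_i$ crosses $W$ at least once, and always from left to right, so $\chi_i\ne0$. This proves the claim.

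The binary search therefore finds the last slot $y_i$ before $w$. Its successor in the itinerary of $P$ lies on $V$, so the option $y=y_i$ finds the rest of $P$.
\end{proof}

\begin{thm}\label{thm:main}
Let $x_1,\dots,x_n$ have interval domains, and let all input integers have absolute value $n^{O(1)}$. Let the variables be partitioned into the scopes of one or more \alldiff{} constraints. Suppose that within each scope the coefficients $a_i$ take at most two values, zero counting as a value. Then, after deterministic preprocessing in $n^{1+o(1)}$ time:
\begin{enumerate}
\item[(a)] for any $j$ and any interval, the minimum of $\sum a_ix_i$ subject to the \alldiff{} constraints and to $x_j$ lying in that interval can be found in $O(\log^3n)$ time;
\item[(b)] for any $c$, bound consistency on the conjunction of the \alldiff{} constraints and $\sum a_ix_i\le c$ can be established in $O(n\log^4n)$ time.
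\end{enumerate}
\end{thm}
\begin{proof}
By Section~\ref{sec:general}, it suffices to treat one scope. Section~\ref{sec:standard} reduces (a) to one value of $\mu$, which \eqref{eq:mu} and Theorem~\ref{thm:distance} provide. A prefix or suffix of $D_j$ contains the value of $x_j$ in some solution exactly when the minimum in (a) is at most $c$. So $O(n\log n)$ queries give (b). The running times are verified in the next section.
\end{proof}

\section{Implementation}\label{sec:impl}

It remains to show that the three procedures can be carried out on slots alone, within the stated time.

\smallskip\noindent\emph{Closures.} The slots reachable from $y$ by at most $2^k$ moves of its own type form an interval. Range minimum and maximum queries take us from $k$ to $k+1$, so all $R(y)$ are found in $O(n\log^2n)$ time. Two more such queries give $R^\pm(Q)$. A slot belongs to $G$ exactly when a slot of the other type sees it.

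\smallskip\noindent\emph{Trees.} Consider a disk with $m$ slots. The function $d(o,\cdot)$ is a potential for its range graph. So the trees of itineraries to and from a vertex take $O(m\log n)$ time. If that vertex is a node, we add it to the range graph with $O(m)$ arcs.

\smallskip\noindent\emph{Pieces.} For a slot pivot $b$, let $F=\{b\}$, and let $\xi$ be a point of the axis next to $b$. For a node pivot $J$, let $F$ be its set of generators, and let $\xi=\xi_J$. When $J$ is used, no nontrivial current disk contains $\first(J)$. So by \eqref{eq:first} none encloses $\xi_J$, and such a disk contains $J$ exactly when it contains a generator. By Lemmas \ref{lem:triangle} and~\ref{lem:disk}(c), in both cases two slots lie in the same piece exactly when they lie on a closed walk that avoids $F$ and has winding number $0$ at $\xi$.

To test this, give a step $y\to z$ the cost $[z>\xi]-[y>\xi]$ if $y$ is heavy and $0$ otherwise, where the brackets denote indicators. The cost of a closed walk is then its winding number at $\xi$. By Lemma~\ref{lem:least}, the costs of the least paths from any fixed slot of the disk form a potential. So the pieces are found in $O(m\log n)$ time, as in Section~\ref{sec:background}.

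\smallskip\noindent\emph{Splicing.} With each disk we store the two trees of its pivot, prepared for ancestor tests and level-ancestor queries. The first step of $U$ leads to the best of the slots that $t$ sees, or directly to the pivot. This is a range minimum query. The last step of $V$ comes from the best of the slots that see $s$, or directly from the pivot. As $s$ is a target, a slot $y$ of the appropriate type sees it exactly when $R(y)$ contains a certain point. So this is a minimum over the stored intervals containing a point. In both queries the keys are fixed in advance, because $\gamma(p,q)$ is a term for $q$ minus a term for $p$.

Step~3 of Algorithm~2 needs the same two kinds of queries, restricted to the slots on a path to the root of a tree. The numbers $h$ and $g$ are signed counts of the steps spanning a point, so each is a difference of two such counts on paths to the root. Segment trees answer all these queries in $O(\log n)$ time. We make them persistent~\cite{dsst} and keep a version for each tree vertex, obtained from its parent's version by one insertion. This takes $O(m\log n)$ time. Algorithm~2 then takes $O(\log^2n)$ time.

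\smallskip\noindent\emph{Advancing.} By Lemma~\ref{lem:disk}(b), all itineraries from a piece $X$ to the pivot have the same first vertex $q$ outside $X$. We store $q$ with $X$. If $U$ meets $X$, then $q$ is in its itinerary, and the slots of $X$ on $U$ form a possibly empty block immediately before $q$. Binary search finds the vertex preceding this block, which is the new $t'$. If there is no such vertex, $t'$ stays. The other end is moved symmetrically.

\smallskip
The disks on one level of the hierarchy are disjoint. Hence the whole structure is built in $O(n\log^2n)$ time, and Algorithm~3, which descends at most four chains, takes $O(\log^3n)$ time.

\section{Related work}

For the \alldiff{} constraint alone, bound consistency takes $O(n\log n)$ time~\cite{lqtb}. The closest works on its conjunction with a sum are those of Beldiceanu et al.~\cite{bel} and Bankovi\'c~\cite{ban}. The former is exact, but does not cover two different coefficients. The latter covers all coefficients, but respects only one end of each domain when it minimizes the sum. Section~\ref{sec:general} divides the right-hand side among the groups as in~\cite{ban}.

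R\'egin~\cite{reg} and Sellmann~\cite{sel} establish hyper-arc consistency for arbitrary assignment costs, and \eqref{eq:regin} comes from this approach. With range graphs, each of the $n$ shortest path computations it requires takes nearly linear time, so the total remains quadratic. Theorem~\ref{thm:main} removes this factor $n$ for bound consistency with two coefficients. Bessiere et al.~\cite{bknqw} also exploit interval domains in a conjunction, that of two overlapping \alldiff{} constraints.

Several of our tools come from planar graph theory. The order $\preceq$, and the use of graphs whose cycles all have one orientation, go back to Khuller, Naor and Klein~\cite{knk}; see also \cite{bk,mp}. The planarity in Lemma~\ref{lem:plane} is a case of the planarity of two-dimensional lattices~\cite{bfr}. Properties (E1) and (E3) are analogues of familiar properties of planar $st$-graphs~\cite{tt}. Exact distance oracles with almost linear preprocessing exist for all planar digraphs~\cite{oracle}. They need the graph explicitly, however, and $G$ can have $\Theta(n^2)$ vertices. Theorems \ref{thm:cross} and~\ref{thm:distance} make the work depend only on the number of slots.

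\section{Conclusions}

We have shown that a linear inequality with two distinct coefficients and an \alldiff{} constraint can be made jointly bound consistent in almost linear time, for interval domains and polynomially bounded integers. This covers sums over a part of the \alldiff{} constraint and differences of two sums.

The method uses one half-plane for each coefficient, so it does not apply to three. It also does not give bound consistency for an equality, although it can be applied to each of the two inequalities. The result is theoretical, and we have not evaluated the algorithm experimentally. General flow algorithms are used only to find $\sigma$ and the first potential. A direct method for these two steps could give a total time of $n\log^{O(1)}n$ and would be the natural next step towards a practical propagator.

\end{document}
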